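# A Short Complexity Proof for a Weighted-path Following Interior-point Algorithm for Convex Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Moussaoui and Achache proposed a full-Newton step algorithm for convex quadratic optimization that follows a weighted path, with search directions generated by the function $t^{3/2}$. Given a strictly feasible starting point whose proximity to their normalized initial weight $\omega_0$ is at most one, they showed that $\mathcal O\left(\sqrt n\,\sigma_C(\omega_0)\log\frac n\epsilon\right)$ iterations reduce the duality gap to $\epsilon$, where $\sigma_C(\omega_0)=\max(\omega_0)/\min(\omega_0)$. We prove this theorem by two elementary lemmas and an induction, keeping the same iteration and the same neighborhood. The proof rests on the fact that the average of the scaled primal and dual iterates performs Newton's iteration for a cube root, and therefore never falls below its target. It needs neither a continuity argument in the step length nor the study of auxiliary functions, and it allows a larger update parameter.

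**Keywords** Convex quadratic optimization, Weighted path, Full-Newton step, Polynomial complexity

**AMS 2010 subject classifications** 90C20, 90C51, 90C60

## 1. Introduction

We study the convex quadratic optimization (CQO) problem

$$(\mathcal P)\quad \min_x\left\{\tfrac12x^TQx+c^Tx:\ Ax=b,\ x\ge0\right\}$$

together with its dual

$$(\mathcal D)\quad \max_{(x,y,z)}\left\{b^Ty-\tfrac12x^TQx:\ A^Ty+z-Qx=c,\ z\ge0\right\}.$$

Throughout, $Q\in\mathbb R^{n\times n}$ is symmetric positive semidefinite and $A\in\mathbb R^{m\times n}$ has rank $m$.

Weighted-path following interior-point algorithms (IPAs) can start far from the central path. They belong to the target-following framework of Jansen et al. [6]. For linear optimization (LO), Darvay [3, 4] obtained new search directions by applying a function $\psi$ to the equation of the path before linearizing it. This is called an algebraically equivalent transformation (AET). He took $\psi(t)=\sqrt t$, and Achache carried this choice over to monotone linear complementarity problems [1] and to CQO [2]. For the central path, Kheirfam and Nasrollahi [7] treated integer powers of $\sqrt t$ in LO, and Illés et al. [5] analyzed a whole class of AETs for sufficient complementarity problems. Lee and Yun [8] recently extended the latter analysis to infeasible methods. Moussaoui and Achache [9] applied $\psi(t)=t^{3/2}$ to the weighted path of CQO. Their main result is the iteration bound in [9, Theorem 3.2].

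The aim of this note is a simpler proof of that bound, which appears below, with its hypotheses, as Corollary 3.1. Our model is Darvay's analysis of $\sqrt t$. The splitting of the scaled directions into their sum and difference, and the comparison of the norms of these two vectors, come from [3, 4] and, in the monotone case, from [1, 2]. For $\sqrt t$, the average of the scaled iterates lands exactly on the target. We observe that for $t^{3/2}$ it lands above the target, by a quadratically small amount. Strict feasibility, quadratic convergence and the bound on the duality gap all follow from this estimate. Its lower half, squared and with unit target, also occurs among the conditions defining the class in [5] (see [8, Definition 2.2]). No result of these papers is assumed in the proofs.

Products, quotients, powers, absolute values and inequalities of vectors are taken componentwise. We write $\|\cdot\|$ for the Euclidean norm, $e$ for the all-ones vector, and $\min(\omega)$, $\max(\omega)$ for the smallest and largest components of $\omega$.

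Section 2 recalls the algorithm, and Section 3 proves the iteration bound. Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2. The weighted-path following IPA for CQO

### 2.1. The weighted path

A triple $(x,y,z)$ is *strictly feasible* if

$$Ax=b,\qquad A^Ty+z-Qx=c,\qquad x>0,\quad z>0.$$

For such a triple, the difference between the primal and dual objective values is the duality gap $x^Tz$. We call the triple an *$\epsilon$-approximate solution* if $x^Tz\le\epsilon$. Put

$$v:=\sqrt{xz},\qquad\text{so that}\qquad x^Tz=\|v\|^2.$$

The weighted path consists of the strictly feasible triples with $v=\omega$, where the target $\omega>0$ moves to zero along a ray. We shall not need the existence of this path.

### 2.2. The search direction

For $v,\omega>0$, define

$$h=h(v;\omega):=\frac{\omega^3-v^3}{3v^2}.$$

Linearizing the equation $(xz)^{3/2}=\omega^3$ at a strictly feasible point gives the Newton system of [9]:

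$$A\Delta x=0,\qquad A^T\Delta y+\Delta z-Q\Delta x=0,\qquad z\Delta x+x\Delta z=2vh. \tag{1}$$

The full-Newton step leads to $(x_+,y_+,z_+):=(x+\Delta x,\,y+\Delta y,\,z+\Delta z)$, which again satisfies the equality constraints.

Introduce the scaled directions and half their difference,

$$d_x:=\frac{v\Delta x}{x},\qquad d_z:=\frac{v\Delta z}{z},\qquad q:=\frac{d_x-d_z}{2}.$$

The last equation in (1) says that $d_x+d_z=2h$. Hence

$$x_+=\frac xv\,(v+h+q),\qquad z_+=\frac zv\,(v+h-q). \tag{2}$$

By the first two equations, $\|h\|^2-\|q\|^2=d_x^Td_z=\Delta x^T\Delta z=\Delta x^TQ\Delta x\ge0$, so

$$\|q\|\le\|h\|. \tag{3}$$

This also shows that the square system (1) has a unique solution. Indeed, when $h$ is replaced by $0$, inequality (3) forces $\Delta x=\Delta z=0$, and then $\Delta y=0$ because $A$ has rank $m$.

### 2.3. The proximity measure

The distance from the target is measured by

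$$\delta(v;\omega):=\frac{\|v^{-2}(\omega^3-v^3)\|}{\min(\omega)}=\frac{3\|h\|}{\min(\omega)}.$$

In [9] the denominator is written as $\omega_i$ for all $i$. Bounding that quotient for every $i$ is the same as bounding the one above. We also set

$$\sigma_C(\omega):=\frac{\max(\omega)}{\min(\omega)},\qquad \rho(\omega):=\frac{\|\omega\|}{\min(\omega)}.$$

Both quantities are constant along rays, and $1\le\rho(\omega)\le\sqrt n\,\sigma_C(\omega)$.

### 2.4. The algorithm

> **Algorithm 1** (Moussaoui and Achache [9])
>
> **Input:** $\epsilon>0$, $\theta\in(0,1)$, a weight $\omega_0>0$, and a strictly feasible $(x^0,y^0,z^0)$ with $\delta(\sqrt{x^0z^0};\omega_0)\le1$.
>
> Start from this point with $\omega:=\omega_0$. **While** $n\max(\omega^2)\ge\epsilon$:
>
> 1. replace $\omega$ by $(1-\theta)\omega$;
> 2. solve (1) and replace $(x,y,z)$ by $(x_+,y_+,z_+)$.

The default in [9] is $\theta=1/(36\sqrt{2n}\,\sigma_C(\omega_0))$. We denote by $(x^k,y^k,z^k)$ the result of $k$ repetitions of steps 1 and 2, regardless of the exit test, and write $v^k=\sqrt{x^kz^k}$ and $\omega_k=(1-\theta)^k\omega_0$. The exit test is discussed in Remark 3.1.

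## 3. Convergence analysis

By (2), the new scaled iterates lie symmetrically about

$$v+h=\frac13\left(2v+\frac{\omega^3}{v^2}\right),$$

which is Newton's approximation to the cube root of $\omega^3$, started from $v$. The first lemma bounds the error of this approximation and the effect of moving the target.

**Lemma 3.1**
*Let $v,\omega>0$, $h=h(v;\omega)$ and $0<\theta<1$. Then*

$$\omega\le v+h\le\omega+\frac{3h^2}{2\omega} \tag{4}$$

*and*

$$|h(v;(1-\theta)\omega)|\le|h|+\theta\omega. \tag{5}$$

*Proof*
It suffices to treat one component. With $s=\omega/v$ we have

$$3h=(\omega-v)(1+s+s^2). \tag{6}$$

Since $\omega(s-1)=s(\omega-v)$, it follows that

$$3\omega(v+h-\omega)=\omega(\omega-v)(s-1)(s+2)=(\omega-v)^2(s^2+2s).$$

The right-hand side is nonnegative. By (6) it is at most $\frac92h^2$, because $(1+s+s^2)^2\ge4(s+s^2)\ge2(s^2+2s)$. This proves (4).

Next let $\lambda=(1-\theta)^3$, so that $0<1-\lambda\le3\theta$. Identity (6) gives $v\le\omega+3|h|$. Therefore

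$$|h(v;(1-\theta)\omega)|=\left|\lambda h-(1-\lambda)\frac v3\right|\le\lambda|h|+(1-\lambda)\left(|h|+\frac\omega3\right)\le|h|+\theta\omega.\qquad\square$$

The second lemma contains everything we need about a full-Newton step.

**Lemma 3.2**
*Let $(x,y,z)$ be strictly feasible, let $\omega>0$, and suppose that $\delta:=\delta(v;\omega)<3$. Then $(x_+,y_+,z_+)$ is strictly feasible, and $v_+:=\sqrt{x_+z_+}$ satisfies*

$$v_+\le\left(1+\frac{\delta^2}{6}\right)\omega,\qquad \delta(v_+;\omega)\le\frac{6\delta^2}{9-\delta^2}.$$

*Proof*
Put $\eta=\delta/3<1$. By (3), $\|q\|\le\|h\|=\eta\min(\omega)$, so $|q|\le\eta\omega$ and $|h|\le\eta\omega$. Thus $v+h\ge\omega>|q|$ by (4), and (2) shows that $x_+>0$ and $z_+>0$.

Multiplying the equations in (2) gives $v_+^2=(v+h)^2-q^2$. Using (4), and $t\le\sqrt t$ for $t\in[0,1]$, we obtain

$$\omega-\frac{q^2}{\omega}\ \le\ \sqrt{\omega^2-q^2}\ \le\ v_+\ \le\ \omega+\frac{3h^2}{2\omega}. \tag{7}$$

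The last inequality and $|h|\le\eta\omega$ give the stated bound on $v_+$. The two ends of (7) give

$$\|v_+-\omega\|^2\le\sum_{i=1}^n\frac{q_i^4+\frac94h_i^4}{\omega_i^2}\le\frac{\|q\|^4+\frac94\|h\|^4}{\min(\omega)^2}\le\bigl(2\eta^2\min(\omega)\bigr)^2.$$

The middle inequality in (7) gives $v_+^2\ge(1-\eta^2)\omega^2$. So for every component $s$ of $\omega/v_+$, each of $1,s,s^2$ is at most $1/(1-\eta^2)$. Applying (6) at $v_+$, we conclude that

$$\delta(v_+;\omega)\le\frac{3}{1-\eta^2}\cdot\frac{\|v_+-\omega\|}{\min(\omega)}\le\frac{6\eta^2}{1-\eta^2}=\frac{6\delta^2}{9-\delta^2}.\qquad\square$$

The iteration bound now follows by induction.

**Theorem 3.1**
*Let $(x^0,y^0,z^0)$ be strictly feasible, let $\omega_0>0$ satisfy $\delta(v^0;\omega_0)\le1$, and let $0<\theta\le1/(33\rho(\omega_0))$. Then for every $k\ge1$ the iterate $(x^k,y^k,z^k)$ is well defined and strictly feasible, and*

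$$\delta(v^k;\omega_k)\le1,\qquad (x^k)^Tz^k\le\tfrac32\|\omega_k\|^2. \tag{8}$$

*Moreover, for any $\epsilon>0$, both $(x^k)^Tz^k\le\epsilon$ and $n\max(\omega_k^2)\le\epsilon/2$ hold whenever*

$$k\ge K:=\max\left\{1,\ \left\lceil\frac1{2\theta}\log\frac{2n\max(\omega_0^2)}{\epsilon}\right\rceil\right\}.$$

*Proof*
Suppose that iterate $k-1$ is strictly feasible with $\delta(v^{k-1};\omega_{k-1})\le1$. Taking norms in (5), and using $\theta\le\theta\rho(\omega_0)\le\frac1{33}$, we get

$$\delta(v^{k-1};\omega_k)\le\frac{\delta(v^{k-1};\omega_{k-1})+3\theta\rho(\omega_0)}{1-\theta}\le\frac{36/33}{32/33}=\frac98.$$

By Lemma 3.2 with target $\omega_k$, iterate $k$ is strictly feasible, and

$$\delta(v^k;\omega_k)\le\frac{6(9/8)^2}{9-(9/8)^2}=\frac{54}{55}<1,\qquad \|v^k\|^2\le\left(\frac{155}{128}\right)^2\|\omega_k\|^2\le\frac32\|\omega_k\|^2.$$

This proves (8). For $k\ge K$, it follows that

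$$(x^k)^Tz^k\le2n\max(\omega_k^2)\le2n\max(\omega_0^2)\exp(-2\theta k)\le\epsilon.\qquad\square$$

Specializing the parameters gives Theorem 3.2 and Corollary 3.1 of [9].

**Corollary 3.1**
*Let $(x^0,y^0,z^0)$ be strictly feasible, let $0<\epsilon<n$, and take*

$$\omega_0=\frac{x^0z^0}{\sqrt2\max(x^0z^0)},\qquad\theta=\frac1{36\sqrt{2n}\,\sigma_C(\omega_0)}.$$

*If $\delta(v^0;\omega_0)\le1$, then the iteration of Algorithm 1 is well defined and reaches an $\epsilon$-approximate solution within*

$$\left\lceil18\sqrt{2n}\,\sigma_C(\omega_0)\log\frac n\epsilon\right\rceil$$

*steps, that is, in $\mathcal O\left(\sqrt n\,\sigma_C(\omega_0)\log\frac n\epsilon\right)$ steps. The same statement holds with $\omega_0=e/\sqrt3$, and the bound is then $\mathcal O\left(\sqrt n\log\frac n\epsilon\right)$.*

*Proof*
Theorem 3.1 applies because $33\rho(\omega_0)\le36\sqrt{2n}\,\sigma_C(\omega_0)$. Both choices of $\omega_0$ satisfy $2\max(\omega_0^2)\le1$, and the second has $\sigma_C(\omega_0)=1$. $\square$

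**Remark 3.1**
Like [9, Lemma 3.6], on which the main theorem of [9] rests, these results count iterations until the gap is at most $\epsilon$. Theorem 3.1 also shows that the while loop ends within $K$ iterations. Provided the loop is entered, the gap on exit is below $3\epsilon/2$, where [9, Lemma 3.5] gives $2\epsilon$. With $2\epsilon/3$ in the exit test, the gap on exit is below $\epsilon$, and the bound $K$ is unchanged.

No analysis can remove this constant factor from the original test. By (3) and the arithmetic-geometric mean inequality,

$$x_+^Tz_+\ge\|v+h\|^2-\|h\|^2=\sum_{i=1}^n\frac13\left(v_i^2+\frac{2\omega_i^3}{v_i}\right)>\|\omega\|^2\qquad\text{if }v\ne\omega.$$

Hence, if $v^0=\omega_0=e/\sqrt2$ and $\epsilon$ is slightly larger than $n\max(\omega_1^2)$, the original test stops the loop after one step with a gap above $\epsilon$.

## 4. Comparison with earlier analyses

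The analysis in [9] reaches its main theorem through six lemmas and an intermediate theorem. It works with the expansion $v_+^2=v^2+2vh+d_xd_z$, as does the recent general treatment of AETs in [8]. Keeping the two factors in (2) separate removes the following steps.

- **The continuity argument.** Both [9, Lemma 3.2] and [8, Lemma 4.1] introduce a step length $\alpha$ and prove that $x(\alpha)z(\alpha)>0$ on all of $[0,1]$. Here feasibility is the inequality $v+h\ge\omega>|q|$.
- **The product estimates.** The three bounds on $d_x^Td_z$, $\|d_xd_z\|_\infty$ and $\|d_xd_z\|$ in [9, Lemma 3.1] are replaced by (3).
- **The auxiliary functions.** The proof in [9] uses the convexity or monotonicity of four auxiliary functions. Here the factorization (6) suffices.
- **The separate estimate of the gap.** In [9] the gap has its own lemma, which is then needed to analyze the update of $\omega$. Here the gap is read off from (7), and the update is handled by the scalar inequality (5).

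The shorter proof also gives better constants. For $\delta\le1$, Lemma 3.2 yields the quadratic convergence estimate $\delta(v_+;\omega)\le\frac34\delta^2$, whereas the constant in [9, Lemma 3.4] is about $0.91$. The largest $\theta$ allowed in Theorem 3.1 exceeds the default of [9] by a factor of at least $36\sqrt2/33>3/2$, and the restriction $n\ge2$ in [9, Theorem 3.1] is not needed. Since the algorithm is unchanged, we refer to [9] for numerical results.

## 5. Conclusion

We have given a short, self-contained proof of the iteration bound of Moussaoui and Achache under their hypothesis of a strictly feasible starting point with proximity at most one. Viewing the search direction as a cube-root iteration reduces the analysis to two facts: updating the target raises the proximity to at most $9/8$, and one full-Newton step brings it back below one.
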